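# Reducibility of linear bilevel programming problems: explicit bilinear programs give the pessimistic value but not the optimistic one

Claude

*Autonomous unpublished manuscript*

**Abstract:** The optimal value of a bounded weak (pessimistic) linear bilevel programming problem is that of a disjoint bilinear program written directly in the data, with no penalty parameter. We ask whether the optimistic problem has such a formula, and prove without any complexity assumption that it does not. The result covers linearly constrained programs with continuous objectives in two classes. *Explicit* programs have a fixed number of indexed families of variables and constraints, ignore the order of the indices, and have piecewise rational coefficients with polynomially bounded degree and number of pieces. *Block* programs are written in matrix notation and may have any size. Among the weighted averages of the best and worst cases, only the pure worst case is reducible in either class. None has an explicit mixed 0–1 linear reformulation. The obstruction concerns the value: we construct a parameter-free disjoint bilinear program of linear size whose solutions project exactly onto the optimistic solutions.

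**Keywords:** Bilevel programming; Bilinear programming; Exact penalty; Symmetry; Principal-agent

**MSC:** 90C26; 90C31

## 1. Introduction

In a bilevel programming problem, a leader optimizes while anticipating the optimal reaction of a follower. If that reaction is not unique, the leader may count on the best one (the optimistic problem), guard against the worst one (the weak problem), or weight the two (the strong-weak problem [1,15]).

Penalty methods turn both the optimistic [12] and the weak [2] linear problem into disjoint bilinear programs, provided that a parameter is large enough. Zheng, Zhang, Zhang and Lu [16] removed the parameter in the weak case. Stein and Zemkoho [11] recently obtained a parameter-free single-level reformulation for more general pessimistic problems. They remark that a reformulation of this kind is not possible in the optimistic case. We know of no proof or precise formulation of that remark.

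Other results suggest that the two problems do not differ. Henke et al. [7,8] showed that optimistic and weak linear problems, with or without coupling constraints, can be transformed into one another. Buchheim [4] gave a polynomial-size mixed 0–1 reformulation. These constructions use large constants obtained from the encoding length of rational data. Audet et al. [3] avoided such a constant in passing from mixed 0–1 to bilevel programs, and Kleinert et al. [9] proved that checking a proposed big-M is hard. None of this excludes a different formula that needs no constant.

In this paper, we ask whether the reduction of [16] really depends on pessimism. Our approach has the following features:

(i) It excludes whole classes of reformulations, defined in Section 2.2, without a complexity assumption.

(ii) It counts jumps of the optimal value along a line of instances. A linearly constrained program can have downward jumps, but an explicit one has only polynomially many on a sufficiently symmetric line. The optimistic problem has exponentially many.

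(iii) It does not apply to reformulations outside these classes, such as those that read the encoding length of the data.

The contributions, all under the boundedness assumptions of [16], are as follows.

(i) The strong-weak value is given by an explicit, or by a block, linearly constrained program if and only if the best case has weight zero (Theorems 3.1, 4.1 and 4.2).

(ii) For no weight is it given by an explicit mixed 0–1 linear program (Theorem 4.3).

(iii) No explicit value-preserving transformation turns optimistic problems into weak ones, or removes coupling constraints from weak problems (Corollary 4.1).

(iv) One explicit disjoint bilinear program nevertheless yields exactly the optimistic *solutions* (Theorem 5.1). Thus, within our classes, the remark in [11] is true for values and false for solutions.

Section 2 gives the definitions and Section 3 the tools. Section 4 proves the impossibility results, and Section 5 the positive one. Section 6 discusses a principal-agent example, and Section 7 concludes.

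## 2. Formulation and basic definitions

### 2.1 Linear bilevel problems

For $x\in\mathbb R^n$ and $y\in\mathbb R^m$, let

$$X=\{x\ge0: Gx\le h\},\qquad Y(x)=\{y\ge 0: Ax+By\le b\},\qquad \Psi(x)=\arg\min_{y\in Y(x)}d_2^\top y,$$

where $b\in\mathbb R^p$ and $h\in\mathbb R^q$. Equations are written as pairs of inequalities. An instance is $\theta=(A,B,G,b,h,c,d_1,d_2)$, and its *format* is $(n,m,p,q)$. It is *admissible* if it satisfies the assumptions of [16]:

(A1) The sets $Y(x)$, $x\in X$, are nonempty and lie in a common compact set.

(A2) $X$ is a nonempty polytope.

Then $W=\{(x,y):x\in X,\ y\in Y(x)\}$ is a nonempty polytope. For $\lambda\in[0,1]$, put

$$\phi_\lambda(\theta)=\inf_{x\in X}\Big[c^\top x+\lambda\min_{y\in\Psi(x)}d_1^\top y+(1-\lambda)\max_{y\in\Psi(x)}d_1^\top y\Big].$$

Thus $\phi_0$ is the weak value and $\phi_1$ is the optimistic value.

### 2.2 Reformulations

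A *linearly constrained reformulation* assigns to each admissible $\theta$ a program

$$\inf\{F(\theta,z): M(\theta)z\le a(\theta)\},\tag{1}$$

whose dimensions depend only on the format. It *gives* $\phi_\lambda$ if its value is $\phi_\lambda(\theta)$ for every admissible rational $\theta$. Some restriction is necessary, since otherwise one could take $F=\phi_\lambda(\theta)$.

Let $I$ be the disjoint union of the four index sets, of sizes $n,m,p,q$. A *relabeling* is a permutation of $I$ that preserves each of them. Relabelings act on instances and on tuples of indices.

**Definition 2.1.** Reformulation (1) is *explicit* if there is an integer $k$ such that the following hold in every format.

(E1) The rows and the variables are indexed by relabeling-invariant sets of pairs $(\ell,\iota)$, where $\ell\in\{1,\dots,k\}$ and $\iota$ is a tuple of at most $k$ elements of $I$.

(E2) For every relabeling $\gamma$, we have $M_{\gamma i,\gamma j}(\gamma\theta)=M_{ij}(\theta)$ and $a_{\gamma i}(\gamma\theta)=a_i(\theta)$.

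(E3) Every line $t\mapsto\theta_0+t\theta_1$ of admissible instances can be cut at no more than $|I|^k$ points so that, on each remaining open interval, $F$ is jointly continuous in $(t,z)$ and the entries of $M$ and $a$ are rational functions of $t$ without poles, with numerators and denominators of degree at most $|I|^k$.

This describes models with a fixed number of indexed statements over unordered sets. Coefficients may involve absolute values, maxima, the smallest nonzero entry, determinants such as $\det(B^\top B)$, and constants such as $m!$. Restricting formulations by symmetry goes back to Yannakakis [13].

**Definition 2.2.** Reformulation (1) is a *block* reformulation if $F$ is continuous and the constraints have the following form. The rows and variables are grouped into any finite number of blocks, each indexed by one of the four index sets or by a single index. Each block of $M$ and $a$ is an expression in the data matrices and vectors, identity matrices, all-ones vectors and real constants. The permitted operations are:

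- sums and products over matching index sets;
- transposition, trace and Moore–Penrose inversion;
- forming the diagonal matrix of a vector;
- applying any real function entrywise to a vector or scalar.

The expressions and the number of blocks may depend arbitrarily on the format. So the size is unrestricted, but matrices are not accessed entry by entry.

**Definition 2.3.** A mixed 0–1 linear reformulation

$$\inf\{f(\theta)^\top z+e(\theta)^\top\sigma:\ M(\theta)z+E(\theta)\sigma\le a(\theta),\ \sigma\text{ binary}\}\tag{2}$$

is *explicit* if its rows and continuous variables satisfy (E1), the entries of $M$ and $f$ satisfy (E2) and (E3), and $a,e,E$ are continuous on the intervals of (E3). The number of binary variables may be any function of the format.

## 3. Duality transformation and stability

We first recall the weak case. Program (4) below is problem (10) of [16], and the min-max form (3) is due to Zeng [14]; see also [11].

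**Theorem 3.1.** For admissible $\theta$, the value $\phi_0(\theta)$ equals both

$$\min_{(x,\hat y)\in W}\ \max\{c^\top x+d_1^\top y:\ y\in Y(x),\ d_2^\top y\le d_2^\top\hat y\}\tag{3}$$

and

$$\min\{c^\top x+(b-Ax)^\top v+u\,d_2^\top\hat y:\ (x,\hat y)\in W,\ B^\top v+ud_2\ge d_1,\ u\ge0,\ v\ge 0\}.\tag{4}$$

Program (4) is both an explicit and a block reformulation.

**Proof.** For fixed $x$, the inner maximum in (3) is nondecreasing in $d_2^\top\hat y$. It is therefore smallest for $\hat y\in\Psi(x)$, where its feasible set is $\Psi(x)$. The inner linear program is feasible and bounded, and dualizing it gives (4). The last claim holds by inspection. ∎

Now let $P(t)=\{z\in\mathbb R^N:M(t)z\le a(t)\}$, with continuous data. If $P(t_0)\neq\emptyset$, let $S$ be the set of rows that hold with equality throughout $P(t_0)$. Call $t_0$ *regular* if $P(t_0)=\emptyset$, or if

$$R_S(t)=[\,M_S(t),\ a_S(t)\,]$$

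has constant rank near $t_0$. The next lemma is a form of the rank criterion of Dantzig, Folkman and Shapiro [5].

**Lemma 3.1.** Let $t_0$ be regular. For every relative interior point $z_0$ of $P(t_0)$, there are points $z(t)\in P(t)$, for $t$ near $t_0$, with $z(t)\to z_0$. Consequently, for continuous $F$, the value $\inf_{z\in P(t)}F(t,z)$ is upper semicontinuous at $t_0$.

**Proof.** If $P(t_0)=\emptyset$, the value at $t_0$ is $+\infty$ and there is nothing to prove. Otherwise, constant rank makes the orthogonal projection onto $\ker R_S(t)$ continuous at $t_0$. Let $(w(t),-\omega(t))$ be the projection of $(z_0,-1)$. Then $z(t)=w(t)/\omega(t)$ tends to $z_0$ and satisfies the rows in $S$ with equality. The other rows are strict at $z_0$, so they hold at $z(t)$ for $t$ near $t_0$.

The upper limit of the value is therefore at most $F(t_0,z_0)$. Relative interior points are dense in $P(t_0)$, which gives the last claim. ∎

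**Lemma 3.2.** Suppose that, on an open interval, the entries of $M(t)$ and $a(t)$ are pole-free rational functions with numerators and denominators of degree at most $D$. Suppose that a group permutes the rows and variables, leaves the system invariant for every $t$, and has at most $K$ orbits on the rows. Then at most $2^K(N+1)^2D$ points of the interval are not regular.

**Proof.** The group maps $P(t_0)$ onto itself, so $S$ is a union of row orbits. Hence at most $2^K$ sets $S$ occur.

Fix one of them, and let $r\le N+1$ be the largest rank of $R_S(t)$ on the interval. If $r=0$, the rank is constant. Otherwise, choose a minor of order $r$ that is not identically zero. After clearing denominators it is a polynomial of degree at most $r^2D$. Away from its zeros, the rank is locally equal to $r$. ∎

## 4. Irreducibility of the optimistic and strong-weak values

### 4.1 A symmetric line with exponentially many jumps

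Fix $\nu\ge2$. Consider vectors $y=(f^0,f^1,s)$, where $f^0_{ij}$ and $f^1_{ij}$ are flows of two colors on the arc $(i,j)$, for $1\le i,j\le\nu$, and $s\in\mathbb R^\nu$. Thus $m=2\nu^2+\nu$. Let $C$ be the cone of all $y\ge0$ such that

$$2\sum_j\big(f^0_{ij}+f^1_{ij}\big)-\sum_j\big(f^0_{ji}+f^1_{ji}\big)=s_i,\qquad i=1,\dots,\nu.\tag{5}$$

Put $\Delta=\{y\in C:\mathbf 1^\top y=1\}$ and $g^\top y=\sum_{i,j}f^1_{ij}$, and let

$$T=\{g^\top r: r\text{ is a vertex of }\Delta\}.$$

This is a finite set of rational numbers. We use the standard fact that $r\in\Delta$ is a vertex exactly when every element of $C$ supported within the support of $r$ is a multiple of $r$.

**Lemma 4.1.** $|T|\ge2^\nu$.

**Proof.** For $\beta\in\{0,1\}^\nu$, put flow $2^{\nu-i}$ of color $\beta_i$ on the arc $(i,i+1)$, where node $\nu+1$ means node 1. Put $s_1=2^\nu-1$, and set all other coordinates to zero. This vector satisfies (5).

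On its support, equations (5) for $i\ge2$ fix the ratios of the flows, and the equation for $i=1$ fixes $s_1$. Its normalization $r$ is therefore a vertex, and

$$g^\top r=\frac{\sum_i\beta_i2^{\nu-i}}{2(2^\nu-1)}.$$

These numbers are distinct. ∎

Choose a rational $\varepsilon>0$ such that distinct elements of $T$ differ by at least $2\varepsilon$. Define $\theta(t)$, with $n=m$, by

$$X=\{x\ge0:\mathbf 1^\top x\le1\},\qquad Y(x)=\{y\in C:y\le x\},$$

$$c=0,\qquad d_1=(t-\varepsilon)\mathbf 1-g,\qquad d_2=g-t\mathbf 1.$$

This is a line of admissible instances, which are rational for rational $t$.

**Lemma 4.2.** Let $\tau\in T$ and $\lambda\in[0,1]$. Then:

(a) $\phi_\lambda(\theta(t))=0$ for $\tau-\varepsilon<t<\tau$;

(b) $\phi_\lambda(\theta(\tau))\le-\lambda\varepsilon$;

(c) $\phi_0(\theta(\tau))=0$, and $\phi_0(\theta(t))\le t-\tau-\varepsilon$ for $t>\tau$.

**Proof.** The choice $x=0$ shows that all values are at most 0. Write $y\in\Psi(x)$ as $\sum_r\omega_rr$, with vertices $r$ of $\Delta$ and $\omega_r>0$. Deleting a term preserves feasibility. Optimality therefore forces $d_2^\top r\le0$, that is, $g^\top r\le t$, for every term.

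In case (a), every term has $g^\top r\le\tau-2\varepsilon$. Hence $d_1^\top r=t-\varepsilon-g^\top r>0$, so $d_1^\top y\ge0$. This proves (a).

For $t=\tau$, delete the terms with $g^\top r=\tau$. The result is still optimal for the follower, and its terms satisfy $d_1^\top r\ge\varepsilon$. The worst case is thus nonnegative for every $x$, which gives $\phi_0(\theta(\tau))=0$.

Finally, let $x=r$ be a vertex with $g^\top r=\tau$. Then $Y(x)$ is the segment $[0,r]$. For $t=\tau$, the whole segment is optimal, with best case $-\varepsilon$ and worst case 0. This proves (b). For $t>\tau$, we have $\Psi(x)=\{r\}$ and $d_1^\top r=t-\tau-\varepsilon$, which completes (c). ∎

### 4.2 Linearly constrained reformulations

**Theorem 4.1.** For $\lambda\in(0,1]$, no explicit linearly constrained reformulation gives $\phi_\lambda$.

**Proof.** Suppose that one does, with constant $k$, and apply it to $\theta(t)$. Permutations of the $\nu$ nodes induce relabelings that fix every $\theta(t)$. By (E2), they leave the constraint system invariant.

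Each element of $I$ is described by a type, from a list independent of $\nu$, and at most two nodes. The orbit of a row $(\ell,\iota)$ is determined by $\ell$, the types in $\iota$, and the pattern of coincidences among at most $2k$ nodes. So the number of row orbits is bounded by a constant $K$ depending only on $k$.

Since $|I|=O(\nu^2)$, the number $N$ of variables and the number $D=|I|^k$ are polynomially bounded in $\nu$. By (E3) and Lemma 3.2, the number of points that are cut points or are not regular is at most

$$D+(D+1)\,2^K(N+1)^2D.\tag{6}$$

For large $\nu$, this is less than $2^\nu$. By Lemmas 4.1 and 3.1, the value of the reformulation is then upper semicontinuous at some $\tau\in T$.

By Lemma 4.2, this value is negative at $\tau$ and zero at all rational points just to the left of $\tau$. This is a contradiction. ∎

**Remark 4.1.** The proof shows that an explicit program cannot even be negative exactly when $\phi_\lambda$ is. It also excludes taking the minimum of a fixed number of explicit programs, as [16] does with two. Moreover, by (6), an invariant reformulation with $N,D=2^{o(\sqrt m)}$ needs $\Omega(\sqrt m)$ row orbits on $\theta(t)$.

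Block reformulations may have arbitrarily many orbits, so counting is not enough for them. We use instead a deformation that matrix notation cannot detect. Geerts [6] used orthogonal conjugation in a similar way to study matrix query languages.

**Theorem 4.2.** For $\lambda\in(0,1]$, no block reformulation of any size gives $\phi_\lambda$. This already holds for $n=6$ and $m=7$.

**Proof.** Let $U_\alpha$ be the rotation of $\mathbb R^3$ through the angle $\alpha$ about the axis $\mathbf 1$. In the instance $\theta_\alpha$, the leader chooses $x',x''\in[0,1]^3$ and has cost $-\mathbf 1^\top y$. The follower minimizes $\mathbf 1^\top y-\beta$ over nonnegative $(y,s,\beta)\in\mathbb R^3\times\mathbb R^3\times\mathbb R$ subject to

$$y\le x',\qquad s\le x'',\qquad y+s=\beta\mathbf 1,\qquad -U_\alpha y\le0.$$

These instances are admissible. By the Cayley transform, $U_\alpha$ is rational for arbitrarily small $\alpha>0$.

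*Step 1: $\phi_\lambda$ jumps at $\alpha=0$.* For $\alpha=0$, take $x'=(1,0,0)$ and $x''=(0,1,1)$. The follower's feasible set is the segment from 0 to $(x',x'',1)$, on which its cost is zero. Hence $\phi_\lambda(\theta_0)\le-\lambda$.

For $0<\alpha<2\pi/3$, every column of $U_\alpha$ contains the negative entry $(1+2\cos(\alpha+2\pi/3))/3$. A feasible point with $y\ne0$ therefore has at least two positive coordinates in $y$, so $\mathbf 1^\top y>\eta:=\max_iy_i$. The point $(0,(\beta-\eta)\mathbf 1,\beta-\eta)$ is then feasible and has smaller follower cost. Thus all optimal reactions have $y=0$, and $\phi_\lambda(\theta_\alpha)=0$.

*Step 2: $\alpha=0$ is regular for every block reformulation.* The instance $\theta_0$ is invariant under simultaneous permutations of the three coordinates. All operations in Definition 2.2 commute with relabelings. Hence every vector expression evaluated at $\theta_0$ is constant on the orbits of this group, and the implicit equality set $S$ at $\alpha=0$ is a union of row orbits.

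On each index set, let $O$ be the identity, except that it acts as $U_\alpha$ on the orbit formed by the follower's last three rows. Then $O$ is orthogonal. It fixes the vectors that are constant on orbits, and it commutes with their diagonal matrices. We claim that every expression $Z$ satisfies

$$Z(\theta_\alpha)=O\,Z(\theta_0)\,O^\top,$$

with the appropriate $O$ on each side, and with $O=1$ on a single index.

The claim holds for the data, identity matrices, all-ones vectors and constants. It is preserved by sums, products, transposition, trace and Moore–Penrose inversion. For a vector expression, it says that the vector is independent of $\alpha$. It is therefore also preserved by entrywise functions and by forming diagonal matrices. The claim follows by induction.

Consequently, the constraint system is continuous in $\alpha$. Since $S$ is a union of orbits, $R_S(\alpha)$ is obtained from $R_S(0)$ by orthogonal multiplications on the left and right. Its rank is constant.

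By Lemma 3.1, the value of the reformulation is upper semicontinuous at $\alpha=0$. This contradicts Step 1. ∎

### 4.3 Mixed 0–1 reformulations and other transformations

**Theorem 4.3.** For no $\lambda\in[0,1]$ does an explicit mixed 0–1 linear reformulation give $\phi_\lambda$.

**Proof.** Let $\theta'(t)$ be problem (3) for $\theta(t)$, viewed as a bilevel instance. Its leader chooses $(x,\hat y)\in W$, and its follower maximizes the leader's cost. This is again a line of admissible instances fixed by the node permutations, with a bounded list of index types. Since the game is zero-sum,

$$\phi_\lambda(\theta'(t))=\phi_0(\theta(t))\qquad\text{for every }\lambda.$$

Suppose that (2) is explicit and gives $\phi_\lambda$. For fixed $\sigma$, let $\psi_\sigma(t)$ be its value on $\theta'(t)$. All these linear programs have the same dual polyhedron

$$\Pi(t)=\{\pi\ge0:M(t)^\top\pi=-f(t)\}.$$

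This system is invariant and has a bounded number of row orbits. As in the proof of Theorem 4.1, for large $\nu$ some $\tau\in T$ is not a cut point and is regular for $\Pi$.

The value of (2) at $\tau$ is 0, so $\Pi(\tau)\neq\emptyset$. Duality therefore gives, for every $\sigma$,

$$\psi_\sigma(\tau)=e^\top\sigma+\sup_{\pi\in\Pi(\tau)}(E\sigma-a)^\top\pi,$$

where both sides may be $+\infty$. The supremum may be taken over relative interior points. By Lemma 3.1 and weak duality, $\liminf_{t\to\tau}\psi_\sigma(t)\ge\psi_\sigma(\tau)$.

The minimum over the finitely many $\sigma$ is thus lower semicontinuous at $\tau$. This contradicts Lemma 4.2(c). ∎

Call a transformation between bilevel problems *explicit* if the new index sets satisfy (E1) and all the new data satisfy (E2) and (E3). A *coupling constraint* in a weak problem is a linear inequality in $(x,y)$ required for all $y\in\Psi(x)$. Such constraints are indexed by a fifth index set.

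**Corollary 4.1.** No explicit transformation sends every admissible optimistic problem to an admissible weak problem with the same value. The same is true if the input is an admissible weak problem with coupling constraints and the output has none.

**Proof.** Composing the first transformation with (4) would give an explicit reformulation of $\phi_1$, contrary to Theorem 4.1.

For the second claim, note that the optimistic problem is the weak problem

$$\min\{c^\top x+d_1^\top\hat y:\ (x,\hat y)\in W,\ d_2^\top\hat y\le d_2^\top y\ \text{ for all }y\in\Psi(x)\}.$$

Its data are affine in $\theta$ and commute with relabelings. Removing its coupling constraint explicitly would contradict the first claim. ∎

## 5. Reduction to a disjoint bilinear program with the same solutions

We now give up the optimal value. The penalty $\min\{\xi_i,\xi_j\}$ used below is classical [10]. The new step is to let the program compute its own penalty weight.

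Describe $y\in\Psi(x)$ by $(x,y)\in W$, a dual vector $z\ge0$ with $d_2+B^\top z\ge0$, and complementary slackness. Add vectors $\zeta_1,\zeta_2\ge0$ with

$$c+G^\top\zeta_1+A^\top\zeta_2\ge0,\qquad d_1+B^\top\zeta_2\ge0,$$

and the variable

$$\xi_0=1+c^\top x+d_1^\top y+h^\top\zeta_1+b^\top\zeta_2.$$

By linear programming duality, the smallest value of $\xi_0$ for given $(x,y)\in W$ is $1+c^\top x+d_1^\top y-F_W\ge1$, where $F_W=\min_W(c^\top x+d_1^\top y)$.

After adding slack variables, the optimistic problem becomes

$$\min\{\xi_0:\ \xi\in P,\ \xi_i\xi_j=0\text{ for }(i,j)\in\mathcal E\},\qquad P=\{\xi\ge0:H\xi=\bar h\}.\tag{7}$$

The solutions of (7) project onto the optimistic solutions, and its value is $f^*=1+\phi_1(\theta)-F_W$. Its feasible set is a nonempty union of faces of $P$, so some vertex $\xi^*$ of $P$ is optimal.

Consider the cone over two copies of $P$,

$$\mathcal C=\{(\xi',\xi'',\tau)\ge0:\ H\xi'=\tau\bar h,\ H\xi''=\tau\bar h\}=:\{r\ge0:Lr=0\}.$$

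For $r\ge0$, define

$$\kappa(r)=\max\{\mathbf 1^\top w:w\in\mathcal C,\ w\le r\}=\min\{r^\top v:\ v\ge0,\ v+L^\top\pi\ge\mathbf 1\}.$$

This function is continuous, piecewise linear and positively homogeneous. Put

$$\delta=\min\{\mathbf 1^\top\eta+\kappa(r-\eta):\ r\in\mathcal C,\ \mathbf 1^\top r=1,\ 0\le\eta\le r\}.\tag{8}$$

**Lemma 5.1.** We have $\delta>0$, and every positive coordinate of every vertex of $P$ exceeds $\delta f^*$.

**Proof.** The minimum in (8) is attained, by compactness. The objective is positive if $\eta\ne0$, and it equals $\kappa(r)=1$ if $\eta=0$. Hence $\delta>0$.

Let $\xi$ be a vertex of $P$ with $\xi_i>0$, and put

$$r=\frac{(\xi,\xi^*,1)}{1+\mathbf 1^\top\xi+\mathbf 1^\top\xi^*}.$$

The columns of $H$ on the support of a vertex are linearly independent. So every element of $\mathcal C$ supported within the support of $r$ is a multiple of $r$.

Let $\eta$ equal $r$ in the position of $\xi_i$ and vanish elsewhere. Then $\kappa(r-\eta)=0$, and (8) gives

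$$\xi_i\ge\delta\,(1+\mathbf 1^\top\xi+\mathbf 1^\top\xi^*)>\delta\xi_0^*=\delta f^*.\qquad∎$$

Consider the disjoint bilinear program

$$\begin{aligned}\min\ &\sum_{(i,j)\in\mathcal E}\big[\mu_{ij}\xi_i+(1-\mu_{ij})\xi_j\big]+\mathbf 1^\top\eta+(r-\eta)^\top v\\ \text{s.t. }&\xi\in P,\quad Lr=0,\quad \mathbf 1^\top r=\xi_0,\quad 0\le\eta\le r,\\ &0\le\mu\le\mathbf 1,\quad v\ge0,\quad v+L^\top\pi\ge\mathbf 1.\end{aligned}\tag{9}$$

It has $O(n+m+p+q)$ variables and constraints. Up to sign, each coefficient is 0, 1 or an entry of $\theta$. It is both an explicit and a block reformulation.

**Theorem 5.1.** For every admissible real $\theta$, the optimal solutions of (9) project exactly onto the optimistic solutions $(x,y)$. The value of (9) is $\delta\,(1+\phi_1(\theta)-F_W)$.

**Proof.** Fix $\xi\in P$. By homogeneity, the minimum over the other variables is attained and equals

$$\Phi(\xi)=\rho(\xi)+\delta\xi_0,\qquad\text{where }\rho(\xi)=\sum_{(i,j)\in\mathcal E}\min\{\xi_i,\xi_j\}.$$

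At a vertex with $\rho>0$, Lemma 5.1 gives $\Phi>\delta f^*$. A vertex with $\rho=0$ is feasible for (7), so $\Phi\ge\delta f^*$ there, with equality only if it is optimal.

Every $\xi\in P$ dominates, coordinatewise, a convex combination of vertices. Since $\Phi$ is concave and nondecreasing in each coordinate, $\min_P\Phi=\delta f^*$. Every solution of (7) attains this value.

Conversely, let $\Phi(\xi)=\delta f^*$. Then all vertices with positive weight in the combination are optimal for (7), so $\xi_0\ge f^*$. Hence $\rho(\xi)=\delta(f^*-\xi_0)\le0$. It follows that $\rho(\xi)=0$ and $\xi_0=f^*$, so $\xi$ solves (7). ∎

The value of (9) carries the data-dependent factor $\delta$. By Theorems 4.1 and 4.2, no program in either class can return $\phi_1$ itself.

## 6. A principal-agent example and analysis

### 6.1 An example

A principal grants a capacity $x\in[0,1]$. An agent chooses an effort $y\in[0,x]$ at net cost $t$ per unit, and the principal earns $y$. Thus $c=0$, $d_1=-1$ and $d_2=t$. Both $\phi_0$ and $\phi_1$ equal $-1$ for $t<0$ and $0$ for $t>0$. At $t=0$, we have $\phi_0=0$ and $\phi_1=-1$.

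Program (4) reads

$$\min\{xv+tu\hat y:\ 0\le\hat y\le x\le1,\ v+tu\ge-1,\ u,v\ge0\}.$$

For $t<0$, it attains $-1$ at $x=\hat y=1$, $v=0$ and $u=1/|t|$. The upward jump at $t=0$ arises because this multiplier escapes to infinity.

### 6.2 Results analysis

In this example, $\phi_1$ also has a linearly constrained formula:

$$\min\{-y:\ 0\le y\le1,\ ty\le0\}.$$

A failure of upper semicontinuity is therefore not by itself an obstruction. Here the downward jump comes from the row $ty\le0$, which loses rank at $t=0$.

The instances of Section 4.1 are principal-agent problems of the same kind. The principal distributes one unit of capacity among activities. For activity $j$, the agent bears unit cost $g_j$ and receives the wage $t$, while the principal collects $g_j+\varepsilon$. There are at least $2^\nu$ wages at which some contract leaves the agent indifferent, and an explicit program has too few rank drops to cover them.

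The case study in [16] compares contracts by the average of their best and worst outcomes. Optimizing that average is the case $\lambda=1/2$. Its optimal value therefore has no reformulation in any of our three classes.

## 7. Conclusions and further study

Among bounded strong-weak linear bilevel problems, only the purely weak one has its value given by an explicit or block linearly constrained program. None has its value given by an explicit mixed 0–1 linear program. The optimistic solutions can nevertheless be obtained from one parameter-free disjoint bilinear program of linear size.

Our lower bounds do not cover all polynomial-size reformulations. It remains open whether one with polynomial coefficients of polynomially bounded degree can give $\phi_1$ by using both individual matrix entries and an ordering of the indices.
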